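\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\eff}{\mathcal{E}}

\title{Approximate Bayesian computation at zero relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how often rejection ABC can accept if its output must lie within relative entropy $\delta$ of the posterior. For $q$ continuous statistics, the known expansions lead to an acceptance probability of order $\delta^{q/4}$. We show that this trade-off can disappear when the simulator has an unknown noise level that is integrated out. Take a smooth model with $m$ parameters, a smooth noise law, and prior mass of order $r^{\kappa}$ on noise levels below $r$. If $q>m+\kappa$, then for almost every observation there is an open acceptance region of positive probability that returns the posterior exactly. We find the optimal acceptance probability, up to constants, for every $\delta\geq0$. For Gaussian noise we characterize the priors under which exactness can be achieved by a function of the Euclidean distance that does not depend on the simulator: the reciprocal of the Laplace transform of the variance must be a Bernstein function. The half-normal, half-Cauchy and exponential priors qualify, and the rule is explicit. For the half-Cauchy prior we find its sharp cost in every dimension $q\geq 2$.
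\end{abstract}

\maketitle

\section{Introduction}

This paper is about the best accuracy that the accept/reject step of Approximate Bayesian Computation (ABC) can deliver at a given cost. Our main finding is that, in a large class of models with continuous data, this step can be made exact at finite cost.

Let $\theta\in\R^m$ have prior density $\pi$, let the statistic $T\in\R^q$ have density $f(\tau|\theta)$, and let $\tau^*$ be its observed value. An \emph{acceptance rule} is a measurable function $K:\R^q\to[0,1]$. ABC draws $\theta$ from the prior, simulates $T$ once, and keeps $\theta$ with probability $K(T)$. Set
\[
\beta_K(\theta)=\int K(\tau)f(\tau|\theta)\,d\tau,\qquad \alpha(K)=\int\beta_K(\theta)\pi(\theta)\,d\theta .
\]
The retained values have the law $P^K$ with density $\pi\beta_K/\alpha(K)$, and each costs $1/\alpha(K)$ simulations on average. When $K$ is the indicator of a region $D$ we write $\beta_D$, $\alpha(D)$ and $P^D$. The posterior given $T=\tau^*$ is denoted by $P$.

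Spiliopoulos \cite{Spil} proposed to make the acceptance region as large as possible under a bound on the relative entropy $H(P|P^K)=\int\log(dP/dP^K)\,dP$. Measuring size by acceptance probability and allowing every rule, we arrive at
\begin{equation}\label{Eq:Problem}
A(\delta)=\sup\left\{\alpha(K):\ \alpha(K)>0,\ H(P|P^K)\leq\delta\right\},\qquad \sup\emptyset=0 .
\end{equation}
For small ellipsoids around $\tau^*$, it is shown in \cite{Spil} that the relative entropy is quartic in the semi-axes to leading order. When the coefficient does not vanish, an ellipsoid of a given shape therefore accepts with probability of order $\delta^{q/4}$.

The same conflict between bias and cost underlies the convergence rates in \cite{BVW,BCG,Blum} and the large-sample theory in \cite{FMRR,LF}. Work on the choice of statistics and distance, such as \cite{FP,Prangle,WN}, aims to ease it. The exact methods that we know of change the algorithm. Wilkinson \cite{Wilk} observed that if the data carry measurement noise with a known density, one can simulate the \emph{noise-free} output and accept in proportion to that density; see also \cite{SH}. Tran and Kohn \cite{TK} combine many simulations at a random number of tolerances into an unbiased likelihood estimate, which may be negative. Problem \eqref{Eq:Problem} allows neither device. The rule sees one pseudo-observation, drawn from the same model as the data.

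We consider simulators with a noise level $\sigma$ that is drawn from its own prior and integrated out. Our contribution has three parts.

First, we solve \eqref{Eq:Problem} up to constants for smooth models with a general noise law (Theorem \ref{T:Main}). Suppose that $\Pp(\sigma\leq r)\asymp r^\kappa$ and $q>m+\kappa$, and let $s>0$ be the distance from $\tau^*$ to the set of noise-free outputs. Then
\begin{equation}\label{Eq:Answer}
A(\delta)\asymp\min\left\{1,\ \big(s\,e^{\delta/m}\big)^{m+\kappa}\right\}\qquad\text{for all }\delta\geq0 .
\end{equation}
At $\delta=0$ this order is attained by an open acceptance region. Thus lowering the relative entropy from one to exactly zero costs a constant factor, and the exponent does not involve $q$. If $\sigma$ has a density that is continuous and positive at zero, the dimension condition is $q\geq m+2$.

Second, for Gaussian noise we ask for a single rule that is exact for \emph{every} simulator, deterministic or stochastic, whose noise-free output stays at distance at least $\varepsilon$ from $\tau^*$. Such rules exist for all $q$ and $\varepsilon$ if and only if $1/\E e^{-\lambda\sigma^2}$ is a Bernstein function (Theorem \ref{T:Universal}). We give the rule explicitly as a function of $|\tau-\tau^*|$. The criterion holds for the half-normal and half-$t$ priors recommended in \cite{Gelman}.

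Third, for the half-Cauchy prior we show that the best such rule needs $1/\Pp(\sigma\leq\varepsilon/q)$ times as many simulations as Wilkinson's method, up to absolute constants (Theorem \ref{T:Rate}). When $\varepsilon$ has the typical size $\sqrt q$ of a residual norm, this factor is of order $\sqrt q$.

The mechanism is as follows. Every $P^K$ is an average of the posteriors of the accepted pseudo-data. Averaging posteriors of the same width as $P$ produces something too wide. Pseudo-data that are less noisy than the observation have narrower posteriors, and a suitable average of these equals $P$.

Several of our tools come from other areas. Representing a positive function by repeatedly subtracting narrower kernels is an idea found in work on Poisson kernels \cite{BW,HL} and on Bernoulli factories \cite{KO,HNP}. Iterated bias correction of positive mixtures appears in \cite{KRV}. Theorem \ref{T:Universal} is close to Deny's description of potential kernels by balayage \cite{Deny,BF}. That theory also imposes an inequality inside the excluded ball, which exactness of ABC does not provide and which our necessity proof does without. Capping a fundamental solution to obtain a bounded mean-value kernel is borrowed from \cite{Silvestre}.

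Section \ref{S:General} proves \eqref{Eq:Answer}. Section \ref{S:Gaussian} treats Gaussian noise, and Section \ref{S:Rate} the resulting number of simulations. Section \ref{S:Examples} gives examples, including the normal model of \cite{Spil}, and Section \ref{S:Conclusions} discusses limitations and open questions. Two technical lemmas are proved in the appendix.

\section{Optimal acceptance regions for ABC}\label{S:General}

Let $G(\theta)$ be the value of the statistic in the absence of noise. Integrating out a noise level that can be small gives the likelihood a power singularity at $G(\theta)$. Our assumption is stated in these terms. Below, $\gamma$ and $\gamma'$ are multi-indices.

\begin{condition}\label{C:Main}
The parameter set $\Theta\subset\R^m$ is compact and convex with nonempty interior, and $\pi$ is bounded above and away from zero on $\Theta$. The map $G$ is a smooth injective immersion of an open set $O\supset\Theta$ into $\R^q$. For $\theta\in O$ we have $f(\tau|\theta)=\Gamma(\theta,\tau-G(\theta))$, where $\Gamma$ is smooth on $O\times(\R^q\setminus\{0\})$. There is $\kappa\in(0,q)$ such that, for every $R,\gamma,\gamma'$, and uniformly in $\theta\in O$,
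\begin{gather}
\Gamma(\theta,z)\geq c|z|^{\kappa-q},\qquad |\partial_\theta^\gamma\partial_z^{\gamma'}\Gamma(\theta,z)|\leq C|z|^{\kappa-q-|\gamma'|}\qquad(0<|z|\leq R),\label{Eq:Local}\\
\int_{|z|\geq1}|\partial_\theta^\gamma\partial_z^{\gamma'}\Gamma(\theta,z)|\,dz\leq C,\label{Eq:Tail}
\end{gather}
with positive constants $c,C$ that may depend on $R,\gamma,\gamma'$.
\end{condition}

\begin{lemma}\label{L:Noise}
Let $T=G(\theta)+\sigma Z$. Suppose that $\sigma$ is independent of $\theta$ and that $\Pp(\sigma\leq r)\asymp r^\kappa$ for $0<r\leq1$, where $0<\kappa<q$. Suppose that, given $(\theta,\sigma)$, the vector $Z$ has a density $h(\theta,\sigma,z)$ which is smooth in $(\theta,z)$. Assume that, uniformly in $(\theta,\sigma)$, $h$ is bounded away from zero for $z$ in bounded sets and
\[
|\partial_\theta^\gamma\partial_z^{\gamma'}h(\theta,\sigma,z)|\leq C_{\gamma,\gamma'}(1+|z|)^{-q-1-|\gamma'|}.
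\]
Then \eqref{Eq:Local} and \eqref{Eq:Tail} hold.
\end{lemma}

The proof is in the appendix. The lemma covers nonlinear regression with Gaussian, logistic or multivariate Student errors. Since the law of $Z$ may depend on $\theta$ and $\sigma$, the noise need not enter the simulator additively.

\begin{theorem}\label{T:Main}
Assume Condition \ref{C:Main} with $q>m+\kappa$, and fix $R<\infty$. There are constants $c,C>0$ such that the following holds for every $\tau^*$ with $s=\operatorname{dist}(\tau^*,G(\Theta))\in(0,R]$.
\begin{enumerate}
\item There is a bounded open set $D\subset\R^q$, not depending on $\pi$, such that $\beta_D$ is a positive multiple of $f(\tau^*|\cdot)$ on $\Theta$, and
\[
P^D=P,\qquad \alpha(D)\geq c\,s^{m+\kappa}.
\]
\item For every $\delta\geq0$,
\[
c\min\big\{1,(se^{\delta/m})^{m+\kappa}\big\}\leq A(\delta)\leq C\min\big\{1,(se^{\delta/m})^{m+\kappa}\big\}.
\]
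\end{enumerate}
\end{theorem}

The set $G(\Theta)$ is Lebesgue null, so $s>0$ for almost every observation. Before the proof we comment on the hypotheses.

\begin{remark}\label{R:Full}
Exactness is impossible for the full parameter of a full exponential family, as in the examples of \cite{Spil}. Suppose that $f(\tau|\theta)\propto f_0(\tau)e^{\theta\cdot\tau}$ and that $\theta\in\R^q$ has a prior density. Then $P^K=P$ would make $\int K(\tau)f_0(\tau)e^{\theta\cdot(\tau-\tau^*)}d\tau$ constant on a set of positive measure, although this function of $\theta$ is strictly convex. This is why the noise level has to be integrated out.
\end{remark}

\begin{remark}\label{R:Sharp}
The theorem fails if $m<q<m+\kappa$. Take the uniform prior on $\Theta=[-1,1]^m$, with $O=(-2,2)^m$ and $G(\theta)=(\theta,0)$. Let $\phi$ be the standard normal density on $\R^q$, let $\Gamma_0(z)\propto|z|^{\kappa-q}e^{-|z|^2}$ be a probability density, and put $b(\tau)=\tau_qe^{-|\tau|^2}/4$. For $0<t<1$ the model
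\[
f(\tau|\theta)=(1-t)\,\phi(\tau)\big(1+\theta_1b(\tau)\big)+t\,\Gamma_0(\tau-G(\theta))
\]
satisfies Condition \ref{C:Main}. Since $q-\kappa<m$, we have $\int_\Theta\Gamma_0(\tau-G(\theta))d\theta\leq C\phi(\tau)$. Hence $\E[\theta_1|T=\tau]\to b(\tau)/3$ uniformly as $t\to0$. For small $t$ this posterior mean attains its supremum at some $\tau^*$, and does so only inside a small ball around the maximizer of $b$. That ball misses $G(\Theta)$, and the posterior mean is analytic and nonconstant on it. The supremum is therefore attained on a null set. Every $P^K$ then gives $\theta_1$ a smaller mean than $P$ does, so $A(0)=0$.
\end{remark}

\subsection{Construction of the region}
Put
\[
p=q-\kappa>m,\qquad\eta=\min\{1,(p-m)/2\},\qquad N=\lfloor\kappa/\eta\rfloor+1,
\]
so that $N\geq N\eta>\kappa$. Given $\theta_0\in\R^m$, define the weight $w_s(\theta)=(1+|\theta-\theta_0|/s)^{-p}$. The next proposition says that every function with the size and smoothness of $w_s$ is, up to a factor, the acceptance function of a region.

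\begin{proposition}\label{P:Realize}
Assume Condition \ref{C:Main} with $q>m+\kappa$, and fix $R,M<\infty$. There is $c>0$ with the following property. Let $\theta_0\in\R^m$ and $0<s\leq R$, and let $u\in C^N(\R^m)$ satisfy
\begin{equation}\label{Eq:Target}
u\geq w_s,\qquad s^{|\gamma|}|\partial^\gamma u|\leq Mw_s\quad(|\gamma|\leq N).
\end{equation}
Then there are a bounded open set $D$ and a number $b\geq cs^\kappa$ such that $\beta_D=bu$ on $\Theta$.
\end{proposition}

In the rest of this section, constants depend only on the model, $R$ and $M$.

We first introduce coordinates near $G(\Theta)$. Let $U\supset\Theta$ be a bounded convex open set with closure in $O$. A normal bundle over a convex set is trivial. The tubular neighborhood theorem therefore gives $r_0\in(0,1]$ and a map
\[
\Psi:U\times\{y\in\R^{q-m}:|y|<r_0\}\to\R^q,\qquad\Psi(t,0)=G(t),
\]
which is a bi-Lipschitz diffeomorphism onto an open set and has bounded derivatives of all orders. Choose $\zeta,\zeta_1\in C_c^\infty(U)$ with values in $[0,1]$ such that $\zeta=1$ on $\Theta$ and, after decreasing $r_0$, $\zeta_1=1$ within distance $r_0$ of $\operatorname{supp}\zeta$.

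For $0<r\leq r_0$ consider the shell $E_r=\Psi(U\times\{r/2<|y|<r\})$. A bounded function $a$ on $\R^m$ defines a function $W_r[a]$ on $\R^q$ by
\[
W_r[a](\Psi(t,y))=r^{-\kappa}\zeta_1(t)a(t)\ \text{ on }E_r,\qquad W_r[a]=0\ \text{ off }E_r .
\]
Smoothness at scale $\rho$ will be measured by
\[
\|a\|_{j,\rho}=\max_{|\gamma|\leq j}\ \rho^{|\gamma|}\sup_{\R^m}\frac{|\partial^\gamma a|}{w_s}.
\]
The following lemma, proved in the appendix, says that each shell acts as an approximate identity.

\begin{lemma}\label{L:Shell}
For $0<r\leq r_0$ there are a smooth function $\Lambda_r$ on $\R^m$ and a linear operator $S_r$ on $C^N(\R^m)$-functions with bounded derivatives, with these properties.
\begin{enumerate}
\item[(a)] $c\leq\Lambda_r\leq C$, and each derivative of $\Lambda_r$ is bounded uniformly in $r$.
\item[(b)] $\int W_r[a](\tau)f(\tau|\theta)\,d\tau=\Lambda_r(\theta)S_ra(\theta)$ for $\theta\in\Theta$.
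\item[(c)] If $r\leq\rho\leq\min\{s,r_0\}$, then
\begin{align*}
\|(I-S_r)a\|_{j,\rho}&\leq C\|a\|_{j,\rho}&&(0\leq j\leq N),\\
\|(I-S_r)a\|_{j,\rho}&\leq C(r/\rho)^\eta\|a\|_{j+1,\rho}&&(0\leq j<N).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{P:Realize}]
We use a sequence of shells, each of which corrects the error left by the previous ones. The error must decrease as fast as the probabilities of the shells, and every correction must be nonnegative.

Let $\lambda>0$ satisfy $\max\{\lambda,\lambda^\kappa\}\leq1/2$; it is fixed below. Put $\rho_j=\lambda^j\min\{s,r_0\}$. The shells $E_{\rho_j}$ are disjoint, and $\|u\|_{N,\rho_j}\leq M$ for all $j$.

\emph{Step 1: one correction.} Suppose that $d\in C^N(\R^m)$ and $\|d\|_{N,\rho_j}\leq1/4$. Write $\rho=\rho_j$ and $r=\rho_{j+1}$, and define
\[
\varphi=\frac{(1-\lambda^\kappa)u+d}{\Lambda_r},\qquad a=\sum_{i=0}^{N-1}(I-S_r)^i\varphi,\qquad e_1=\Lambda_r(I-S_r)^N\varphi .
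\]
The sum telescopes when $S_r$ is applied, so
\begin{equation}\label{Eq:Telescope}
\Lambda_rS_ra=(1-\lambda^\kappa)u+d-e_1 .
\end{equation}
By \eqref{Eq:Target} and Lemma \ref{L:Shell}(a), $\varphi\geq cw_s$ and $\|\varphi\|_{N,\rho}\leq C$. Lemma \ref{L:Shell}(c) gives $|a-\varphi|\leq C\lambda^\eta w_s$ and
\[
\|(I-S_r)^N\varphi\|_{l,\rho}\leq C\lambda^{(N-l)\eta}\qquad(0\leq l\leq N).
\]
Passing from scale $\rho$ to scale $r$ multiplies the terms of order $l$ by $\lambda^l\leq\lambda^{l\eta}$. Hence $\|e_1\|_{N,r}\leq C\lambda^{N\eta}$. None of these constants depends on $\lambda$, $j$ or $d$. As $N\eta>\kappa$, we can fix $\lambda$ so small that, for a constant $C_1$,
\begin{equation}\label{Eq:OneStep}
0\leq a\leq C_1,\qquad\|e_1\|_{N,r}\leq\lambda^\kappa/8 .
\end{equation}
Set $b=\rho_1^\kappa/C_1\geq cs^\kappa$ and $K=b\lambda^{\kappa j}W_r[a]$. Since $r=\lambda^j\rho_1$, we have $0\leq K\leq1$.

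\emph{Step 2: replacing $K$ by a set.} Take a grid of small cubes in $\R^q$. In each cube $Q\subset E_r$ place a concentric open cube of volume $\int_QK$, and call their union $D'$. The bounded open set $E_r$ has positive distance from $G(\operatorname{supp}\zeta)$. So the functions $\partial_\theta^\gamma f(\tau|\theta)$, $|\gamma|\leq N$, are bounded and uniformly continuous on $E_r\times\operatorname{supp}\zeta$. The part of $E_r$ outside the chosen grid cubes has volume tending to zero with the mesh. Therefore, for a fine enough grid,
\begin{equation}\label{Eq:Dither}
e_2=\frac{\zeta\,(\beta_K-\beta_{D'})}{b\lambda^{\kappa j}}\qquad\text{satisfies}\qquad\|e_2\|_{N,r}\leq\lambda^\kappa/8 .
\end{equation}
Put $d'=\lambda^{-\kappa}(e_1+e_2)$. By \eqref{Eq:OneStep} and \eqref{Eq:Dither}, $\|d'\|_{N,\rho_{j+1}}\leq1/4$. By Lemma \ref{L:Shell}(b) and \eqref{Eq:Telescope},
\begin{equation}\label{Eq:Increment}
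\beta_{D'}=b\lambda^{\kappa j}(u+d)-b\lambda^{\kappa(j+1)}(u+d')\qquad\text{on }\Theta .
\end{equation}

\emph{Step 3: iteration.} Start with $d_0=0$. Given $d_j$, apply Steps 1 and 2 with $d=d_j$, and put $D_{j+1}=D'$ and $d_{j+1}=d'$. The sets $D_j\subset E_{\rho_j}$ are open and disjoint, and their union $D$ is bounded. The functions $u+d_j$ are uniformly bounded. Summing \eqref{Eq:Increment} over $j\geq0$ gives $\beta_D=bu$ on $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{T:Main}}
Choose $\theta_0\in\Theta$ with $|\tau^*-G(\theta_0)|=s$. For a small constant $c_1$, the $c_1s$-neighborhood of $\Theta$ lies in $U$, and on it $|\tau^*-G(\theta)|\geq s/2$. Since $G$ is bi-Lipschitz on $U$, it follows that $|\tau^*-G(\theta)|\asymp s+|\theta-\theta_0|$ there. By \eqref{Eq:Local}, on this neighborhood
\begin{equation}\label{Eq:Likelihood}
s^pf(\tau^*|\theta)\asymp w_s(\theta),\qquad s^{p+|\gamma|}|\partial_\theta^\gamma f(\tau^*|\theta)|\leq Cw_s(\theta)\quad(|\gamma|\leq N).
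\end{equation}
Convexity of $\Theta$ and $p>m$ give $\int_\Theta w_s\asymp s^m$. The posterior density thus satisfies
\begin{equation}\label{Eq:Posterior}
f(\theta|\tau^*)\asymp s^{-m}w_s(\theta)\qquad(\theta\in\Theta).
\end{equation}

\emph{Part (1).} Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $\Theta$ and supported in the neighborhood above, with $|\partial^\gamma\chi|\leq Cs^{-|\gamma|}$. Let $\tilde w_s=(1+|\theta-\theta_0|^2/s^2)^{-p/2}$. By \eqref{Eq:Likelihood}, a constant multiple of
\[
\chi\,s^pf(\tau^*|\cdot)+(1-\chi)\tilde w_s
\]
satisfies \eqref{Eq:Target} with $M$ independent of $\tau^*$. Proposition \ref{P:Realize} gives a set $D$ with $\beta_D\propto f(\tau^*|\cdot)$ and $\beta_D\geq cs^\kappa w_s$ on $\Theta$. Hence $P^D=P$ and $\alpha(D)\geq cs^{m+\kappa}$.

\emph{Lower bound in (2).} For $s\leq s_1\leq R$, apply Proposition \ref{P:Realize} at scale $s_1$ to $\tilde w_{s_1}$. The resulting region has $\alpha(D)\geq cs_1^{m+\kappa}$, and $P^D$ has density comparable to $s_1^{-m}w_{s_1}$. Since $w_s\leq w_{s_1}$, \eqref{Eq:Posterior} gives
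\[
H(P|P^D)\leq C_2+m\log(s_1/s).
\]
For $\delta\geq C_2$ take $s_1=\min\{R,se^{(\delta-C_2)/m}\}$. For $\delta<C_2$ use part (1).

\emph{Upper bound in (2).} Let $K$ be any rule with $\alpha=\alpha(K)>0$. We claim that
\begin{equation}\label{Eq:Sup}
\beta_K(\theta)\leq C(r^\kappa+r^{-m}\alpha)\qquad(\theta\in\Theta,\ 0<r\leq1).
\end{equation}
Let $R_1=1+\sup_U|G|$, and split $\beta_K=\beta_1+\beta_2$ according to whether $|\tau|\leq R_1$ or $|\tau|>R_1$. Fix $\theta$ and put $\Theta_r=\theta+r(\Theta-\theta)\subset\Theta$.

The set $\{|\tau-G(\theta)|\leq r\}$ contributes at most $Cr^\kappa$ to $\beta_1(\theta)$. Outside it, for $|\tau|\leq R_1$ and $\theta'\in\Theta_r$, we have $|\tau-G(\theta')|\leq C|\tau-G(\theta)|$, and so $f(\tau|\theta)\leq Cf(\tau|\theta')$ by \eqref{Eq:Local}. Averaging over $\theta'\in\Theta_r$ proves \eqref{Eq:Sup} for $\beta_1$.

By Taylor's formula and \eqref{Eq:Tail}, there is a polynomial $Q$ of degree less than $N$ with $Q(\theta)=\beta_2(\theta)$ and $|\beta_2-Q|\leq Cr^N$ on $\Theta_r$. All norms on such polynomials are equivalent, and $\Theta_r$ is a scaled copy of $\Theta$. Hence
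\[
\beta_2(\theta)\leq Cr^{-m}\int_{\Theta_r}|Q|\leq C(r^{-m}\alpha+r^N).
\]
Since $N>\kappa$, this proves \eqref{Eq:Sup}.

Take $r=\alpha^{1/(m+\kappa)}$ in \eqref{Eq:Sup}. The density of $P^K$ is then at most $C\alpha^{-m/(m+\kappa)}$. Also $\int f(\theta|\tau^*)\log f(\theta|\tau^*)\,d\theta\geq-m\log s-C$, by \eqref{Eq:Posterior} and the integrability of $(1+|v|)^{-p}\log(1+|v|)$ on $\R^m$. Therefore
\[
H(P|P^K)\geq\frac{m}{m+\kappa}\log\alpha-m\log s-C .
\]
If the left side is at most $\delta$, then $\alpha\leq C(se^{\delta/m})^{m+\kappa}$. Since also $\alpha\leq1$, the proof is complete. \qed

\section{The case of Gaussian noise}\label{S:Gaussian}

The region of Theorem \ref{T:Main} is built from the likelihood, as are the optimal ellipsoids of \cite{Spil}. We now look for exact rules that use no information about the simulator beyond its noise. Let
\[
T=Y+\sigma Z,
\]
where $Z$ is standard normal in $\R^q$, $\sigma>0$, and $(\theta,Y)$, $\sigma$, $Z$ are independent. The joint law of $(\theta,Y)$ is arbitrary. We assume no smoothness and no bound on the dimension of $\theta$.

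The noise $\sigma Z$ has density $k(z)=g(|z|^2)$, where
\[
g(\rho)=\E\big[(2\pi\sigma^2)^{-q/2}e^{-\rho/(2\sigma^2)}\big].
\]
On $(0,\infty)$ the function $g$ is smooth, convex and strictly decreasing to zero. The likelihood is $f(\tau^*|\theta)=\E[k(\tau^*-Y)|\theta]$, which is intractable in general.

Call $K$ \emph{$\varepsilon$-universal} if $\alpha(K)>0$ and $P^K=P$ for every law of $(\theta,Y)$ with $|Y-\tau^*|\geq\varepsilon$ almost surely. This is equivalent to the existence of a number $\eff(K)>0$ such that
\begin{equation}\label{Eq:Universal}
(K*k)(y)=\eff(K)\,\frac{k(y-\tau^*)}{g(\varepsilon^2)}\qquad\text{whenever }|y-\tau^*|\geq\varepsilon .
\end{equation}
Indeed, \eqref{Eq:Universal} gives $\beta_K\propto f(\tau^*|\cdot)$ on averaging over $Y$, and the converse follows by letting $\theta=Y$ take two values.

Define
\[
\Phi(\lambda)=1/\E e^{-\lambda\sigma^2},\qquad\text{so that}\qquad\hat k(\xi)=1/\Phi(|\xi|^2/2).
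\]
As $\Phi(0)=1$, it is a \emph{Bernstein function} precisely when
\begin{equation}\label{Eq:Bernstein}
\Phi(\lambda)=1+b\lambda+\int_0^\infty(1-e^{-\lambda t})\,\Pi(dt)
\end{equation}
for some $b\geq0$ and some measure $\Pi$ with $\int\min\{1,t\}\Pi(dt)<\infty$. We use three classical facts, all in \cite{SSV}.
\begin{enumerate}
\item[(F1)] $\Phi$ is a Bernstein function if and only if, for each $t>0$, $e^{-t\Phi}$ is the Laplace transform of a positive measure on $[0,\infty)$.
\item[(F2)] (Schoenberg.) If $\psi$ is continuous on $[0,\infty)$ and $\psi(|\xi|^2/2)$ is positive definite on $\R^q$ for every $q$, then $\psi$ is such a Laplace transform.
\item[(F3)] If $\sigma^2$ has a completely monotone density, then $\Phi$ is a Bernstein function, being the reciprocal of a Stieltjes function.
\end{enumerate}

To describe the rule, put $g_0=g(\varepsilon^2)$, $\omega=-g'(\varepsilon^2)/g_0$ and $\lambda_0=q\omega/2+\varepsilon^2\omega^2$. Flatten the peak of $k$ by setting
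\begin{equation}\label{Eq:Cap}
u(z)=\ell(|z|^2),\qquad
\ell(\rho)=\begin{cases}g_0\big(2-e^{\omega(\rho-\varepsilon^2)}\big),&\rho\leq\varepsilon^2,\\ g(\rho),&\rho\geq\varepsilon^2.\end{cases}
\end{equation}
Let $\phi_t$ be the $N(0,tI)$ density.

\begin{theorem}\label{T:Universal}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every $q\geq1$ and $\varepsilon>0$ there is an $\varepsilon$-universal rule.
\item[(b)] $\Phi$ is a Bernstein function.
\end{enumerate}
Under (b), such a rule is given, up to a null set, by the radial function
\begin{equation}\label{Eq:Rule}
K(\tau)=\frac{\nu(\tau-\tau^*)}{4g_0\Phi(\lambda_0)},\qquad
\nu=u-\frac b2\Delta u+\int_0^\infty(u-u*\phi_t)\,\Pi(dt),
\end{equation}
and $\eff(K)=\frac14\E e^{-\lambda_0\sigma^2}$. If instead $\Pp(\sigma\leq r)=o(r^2)$ as $r\to0$, then in each dimension there is no $\varepsilon$-universal rule once $\varepsilon$ is small enough.
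\end{theorem}

\begin{remark}
Under a half-normal, half-$t$ or exponential prior on $\sigma$, the density of $\sigma^2$ is proportional to $v^{-1/2}e^{-cv}$, $v^{-1/2}(c+v)^{-c'}$ or $v^{-1/2}e^{-c\sqrt v}$. Each is completely monotone, so (b) holds by (F3). A gamma prior on $\sigma^2$ with shape $\kappa/2$ has $\Phi(\lambda)=(1+c\lambda)^{\kappa/2}$, and satisfies (b) exactly when $\kappa\leq2$. For $2<\kappa<q-m$, Theorem \ref{T:Main} still gives an exact region for each smooth model, although (a) fails.
\end{remark}

\begin{remark}
The rule \eqref{Eq:Rule} is stable if $Y$ can come closer to $\tau^*$ than $\varepsilon$. The proof shows that $K*k\propto u(\cdot-\tau^*)$ everywhere, with $u\leq k$ and equality outside the ball. The total variation distance between $P^K$ and $P$ is therefore at most the posterior probability of $\{|Y-\tau^*|<\varepsilon\}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{T:Universal}]
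By translation we may take $\tau^*=0$.

\emph{Sufficiency.} Assume \eqref{Eq:Bernstein}. We show that $\nu*k=u$ and $0\leq\nu\leq4g_0\Phi(\lambda_0)$. These two statements give \eqref{Eq:Universal} with the stated value of $\eff(K)$.

The function $u$ is $C^1$ and smooth off the sphere $|z|=\varepsilon$. The supremum and the integral of $|\Delta\phi_t|$ over $\{|z|\geq\varepsilon\}$ are bounded uniformly in $t$. Hence $u$ and $\Delta u$ belong to $L^1\cap L^\infty$. From
\begin{equation}\label{Eq:Heat}
u-u*\phi_t=-\frac12\int_0^t(\Delta u)*\phi_{t'}\,dt'
\end{equation}
we see that $u-u*\phi_t$ is $O(\min\{1,t\})$ in both norms. So $\nu\in L^1\cap L^\infty$ and $\hat\nu(\xi)=\Phi(|\xi|^2/2)\hat u(\xi)$. Thus $\nu*k=u$, at every point because both sides are continuous.

For the upper bound, note that $-\frac12\Delta u=-q\ell'(\rho)-2\rho\ell''(\rho)$ with $\rho=|z|^2$. Inside the ball this is at most $g_0(q\omega+2\varepsilon^2\omega^2)=2g_0\lambda_0$. Outside it is at most $qg_0\omega\leq2g_0\lambda_0$, since $g$ is convex. As $0\leq u\leq2g_0$, \eqref{Eq:Heat} gives $u-u*\phi_t\leq2g_0\min\{1,\lambda_0t\}$. Using $\min\{1,x\}\leq2(1-e^{-x})$, we obtain $\nu\leq4g_0\Phi(\lambda_0)$.

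It remains to prove that $\nu\geq0$. By (F1) there are mixtures $\mu_t$ of centered Gaussian laws, of total mass $e^{-t}$, with $\hat\mu_t(\xi)=e^{-t\Phi(|\xi|^2/2)}$. Comparing Fourier transforms shows that $k\,dz=\int_0^\infty\mu_t\,dt$. Hence $\mu_t*k\leq k$ almost everywhere.

Off the origin we have $u=F(k)$ with $F=\ell\circ g^{-1}$. The derivative $F'(g(\rho))=\ell'(\rho)/g'(\rho)$ is positive and equals one for $\rho\geq\varepsilon^2$. It decreases as $\rho$ decreases below $\varepsilon^2$, because $|\ell'|$ then decreases and $|g'|$ increases. So $F$ is increasing and concave with $F(0+)=0$, and $u\leq k$. Every tangent line $x\mapsto a_0+a_1x$ of $F$ has $a_0,a_1\geq0$. Using the tangent at $k(z)$, we get for almost every $z$
\[
(\mu_t*u)(z)\leq a_0+a_1(\mu_t*k)(z)\leq a_0+a_1k(z)=u(z).
\]
The nonnegative functions $(u-\mu_t*u)/t$ have Fourier transforms $\hat u(1-\hat\mu_t)/t$. These converge to $\hat\nu$ as $t\to0$ and are dominated by $|\hat\nu|$. Hence $\nu$ is a limit of nonnegative tempered distributions, and $\nu\geq0$.

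\emph{Necessity.} Fix $q$, and suppose that $\varepsilon$-universal rules exist for arbitrarily small $\varepsilon<1$. Rescale \eqref{Eq:Universal} and average over rotations. This gives radial functions $\nu_\varepsilon\geq0$ such that $\nu_\varepsilon*k=k$ on $\{|y|\geq\varepsilon\}$.

We first bound their mass. Let $B$ be a ball inside $\{|y|\geq\varepsilon\}$. Since $\nu_\varepsilon$ is even and $k(x)/k(y)+k(y)/k(x)\geq2$,
\[
\int_B\int_B\nu_\varepsilon(y-x)\,dx\,dy\leq\int_B\frac1{k(y)}\int_B\nu_\varepsilon(y-x)k(x)\,dx\,dy\leq|B|.
\]
Dividing by $|B|$ and letting the radius grow gives $\int\nu_\varepsilon\leq1$. Therefore
\[
1-\hat\nu_\varepsilon(\xi)=\Big(1-\int\nu_\varepsilon\Big)+\int(1-\cos\xi\cdot x)\,\nu_\varepsilon(x)\,dx
\]
is positive for $\xi\neq0$. Let $\psi_\varepsilon$ be this function divided by its maximum over $|\xi|\leq1$. The inequality $1-\cos nx\leq n^2(1-\cos x)$, for integers $n$, gives $\psi_\varepsilon(\xi)\leq(1+|\xi|)^2$.

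Now $F_\varepsilon=\hat k\psi_\varepsilon$ is a multiple of the Fourier transform of $k-\nu_\varepsilon*k$, an integrable function supported in $\{|y|\leq\varepsilon\}$. Multiplying that function by a fixed smooth cutoff, equal to one on the unit ball, does not change it. So $F_\varepsilon=F_\varepsilon*\chi$ for a Schwartz function $\chi$ independent of $\varepsilon$. Together with the bound $0\leq F_\varepsilon\leq(1+|\xi|)^2$, this makes the $F_\varepsilon$ locally equicontinuous.

Along a sequence $\varepsilon\to0$ they converge, locally uniformly and as tempered distributions, to a function $F_0$. Its inverse Fourier transform is supported at the origin, so $F_0$ is a polynomial. It is radial, and
\[
0\leq F_0(\xi)\leq\hat k(\xi)(1+|\xi|)^2=o(|\xi|^2).
\]
Hence $F_0$ is a constant. We conclude that
\begin{equation}\label{Eq:Limit}
\psi_\varepsilon(\xi)\to F_0\,\Phi(|\xi|^2/2)\quad\text{locally uniformly},
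\end{equation}
and the normalization of $\psi_\varepsilon$ forces $F_0>0$.

Each $e^{-t\psi_\varepsilon}$ is a power series in $\hat\nu_\varepsilon$ with positive coefficients, and so is positive definite. By \eqref{Eq:Limit}, $e^{-t\Phi(|\xi|^2/2)}$ is positive definite on $\R^q$ for all $t>0$. Under (a) this holds for every $q$, and (b) follows from (F2) and (F1).

Finally, \eqref{Eq:Limit} in a single dimension gives $\Phi(\lambda)\leq C(1+\lambda)$. If $\Pp(\sigma\leq r)=o(r^2)$, then $1/\Phi(\lambda)=\int_0^\infty\Pp(\sigma^2\leq t/\lambda)e^{-t}dt=o(1/\lambda)$, a contradiction. This proves the last assertion.
\end{proof}

\section{Mean number of simulations}\label{S:Rate}

A sampler with access to the noise-free output can accept with probability $k(Y-\tau^*)/g(\varepsilon^2)$, as in \cite{Wilk}. By \eqref{Eq:Universal}, an $\varepsilon$-universal rule needs exactly $1/\eff(K)$ times as many simulations on average, whatever the simulator. If $Y=G(\theta)$ and $\varepsilon=\operatorname{dist}(\tau^*,G(\Theta))$, the benchmark is ordinary rejection sampling with the likelihood divided by its maximum. We now determine the best value of $\eff$ for the half-Cauchy prior.

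\begin{theorem}\label{T:Rate}
Let $\sigma$ be half-Cauchy with any scale. For all $q\geq2$ and $\varepsilon>0$,
\[
\frac1{13}\,\Pp(\sigma\leq\varepsilon/q)\ \leq\ \sup_K\eff(K)\ \leq\ 48\,\Pp(\sigma\leq\varepsilon/q),
\]
where the supremum is over $\varepsilon$-universal rules. The rule \eqref{Eq:Rule} satisfies the lower bound.
\end{theorem}

For a fixed prior and $\varepsilon\asymp\sqrt q$, both bounds are of order $q^{-1/2}$. Working with the noisy pseudo-data alone thus costs a factor of order $\sqrt q$, with no error in the output.

\begin{proof}
If the scale is $\sigma_0$, the density of $\sigma^2$ is proportional to $v^{-1/2}(\sigma_0^2+v)^{-1}$. The substitution $v=\rho x$ gives
\[
g(\rho)=C\rho^{-(q-1)/2}\int_0^\infty\frac{x^{-(q+1)/2}e^{-1/(2x)}}{\sigma_0^2+\rho x}\,dx .
\]
Hence $\rho^{(q-1)/2}g(\rho)$ decreases and $\rho^{(q+1)/2}g(\rho)$ increases.

The second property gives $\omega\leq(q+1)/(2\varepsilon^2)$, so $\lambda_0(\varepsilon/q)^2\leq(q+1)^2/(2q^2)\leq9/8$. The rule \eqref{Eq:Rule} therefore has $\eff(K)\geq\frac14e^{-9/8}\Pp(\sigma\leq\varepsilon/q)$, and $4e^{9/8}<13$.

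For the upper bound, let $K$ be $\varepsilon$-universal and take $\tau^*=0$, $|y|=\varepsilon$ and $y'=(1+1/q)y$. The first property gives $k(y')/k(y)\leq(1+1/q)^{-(q-1)}\leq2/3$. Write $B_\sigma(y)=\E[K(y+\sigma Z)|\sigma]$. By \eqref{Eq:Universal},
\[
\E B_\sigma(y)=\eff(K),\qquad\E B_\sigma(y')\leq\tfrac23\eff(K).
\]
The $\chi^2$ divergence of $N(y',\sigma^2I)$ from $N(y,\sigma^2I)$ is $e^{a^2}-1$, where $a=\varepsilon/(q\sigma)$. For $a\leq1$, the Cauchy--Schwarz inequality and $K^2\leq K$ give
\[
B_\sigma(y)-B_\sigma(y')\leq\sqrt{2a^2B_\sigma(y)}\leq\tfrac16B_\sigma(y)+3a^2 .
\]
For $a>1$ the left side is at most one. Taking expectations, we get $\eff(K)\leq18\,\E\min\{1,a^2\}$. The density of $\sigma$ decreases, so each interval of length $\varepsilon/q$ has probability at most $\Pp(\sigma\leq\varepsilon/q)$. Hence
\[
\E\min\{1,a^2\}\leq\Big(1+\sum_{j\geq1}j^{-2}\Big)\Pp(\sigma\leq\varepsilon/q),
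\]
and $18(1+\sum_{j\geq1}j^{-2})<48$.
\end{proof}

\section{Examples}\label{S:Examples}

\subsection{Replicated measurements}
Suppose that $Y$ lies in a known proper subspace $V\subset\R^q$. This is the case as soon as one latent quantity is measured twice. Then $\varepsilon=\operatorname{dist}(\tau^*,V)$ is almost surely positive and can be computed from the data. Under condition (b) of Theorem \ref{T:Universal}, the rule \eqref{Eq:Rule} depends only on the data and the prior of $\sigma$. It gives the exact posterior of $\theta$ for every stochastic mechanism that produces $Y\in V$ from $\theta$.

\subsection{Exponential prior on the variance}
If $\sigma^2$ is exponential with mean $b$, then $\Phi(\lambda)=1+b\lambda$, so $\Delta k=(2/b)k$ away from the origin. Let $|y-\tau^*|>\varepsilon$. On the ball of radius $\varepsilon$ around $\tau^*$, the rotational average of $k(\cdot-y)$ about $\tau^*$ is a smooth radial solution of the same equation. It therefore equals $k(\tau^*-y)$ times a function that does not depend on $y$. Integrating over the ball gives \eqref{Eq:Universal}, and the case $|y-\tau^*|=\varepsilon$ follows by continuity.

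So here the standard algorithm, which accepts when $|T-\tau^*|\leq\varepsilon$, is already exact whenever $Y$ avoids the ball. In the expansion of \cite{Spil} this appears as the identity $\sum_iw_i=0$ among the weight functions defined there.

\subsection{The mean of a normal sample}
Consider $n\geq2$ normal observations with unknown mean $\mu$ and unknown variance, under the normal-gamma prior, as in \cite[Section 6.2]{Spil}. By Remark \ref{R:Full}, no rule is exact for the pair of parameters. This prior also gives too little mass to small $\sigma$ for the theorems above to apply. Nevertheless there is an exact rule for $\mu$.

The marginal posterior density of $\mu$ is a Student density, which we write as
\[
C\,y^{b-1}\varphi_\mu(x,y),\qquad\varphi_\mu(x,y)=\Big(\frac{y}{y^2+(\mu-x)^2}\Big)^{b}.
\]
In the notation of \cite{Spil}, $x=\mu_n$, $y=(2\beta_n/\kappa_n)^{1/2}$ and $b=\alpha_n+1/2$. The numbers $b$ and $C$ do not depend on the data. The pair $(x,y)$ is a smooth reparametrization of the sample mean and variance. It ranges over an open subset $\Omega$ of the upper half-plane, where it has a continuous positive prior predictive density $\varrho$.

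The function $\varphi_\mu$ is the image of $y^b$ under a hyperbolic isometry. It is therefore an eigenfunction of $y^2(\partial_x^2+\partial_y^2)$ with eigenvalue $b(b-1)$, for every $\mu$. Let $B\subset\Omega$ be a closed hyperbolic disc centered at the observed point $(x^*,y^*)$. Rotational averaging, as in the previous example, shows that $\int_B\varphi_\mu\,y^{-2}dx\,dy$ equals $\varphi_\mu(x^*,y^*)$ times a constant free of $\mu$. Hence the bounded rule
\[
K(x,y)\propto\frac{\mathbf 1_B(x,y)}{y^{b+1}\varrho(x,y)}
\]
returns the exact marginal posterior of $\mu$. The second-order bias of the posterior mean found in \cite{Spil} for ellipses is absent, as is the bias of every other function of $\mu$.

\section{Conclusions}\label{S:Conclusions}

Continuous data do not force rejection ABC to be approximate. When the simulator produces nearly noise-free data often enough, the entropy-constrained problem \eqref{Eq:Problem} has a positive value at zero tolerance, and \eqref{Eq:Answer} gives its order at every tolerance. For Gaussian noise, the existence of exact rules that ignore the simulator is decided by the prior on the noise level alone.

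The results have limits. The accepted values of $\sigma$ do not in general follow its posterior. Theorem \ref{T:Main} describes what a region can achieve, but its construction uses the likelihood, and its constants depend on the model and on $q$. The rule of Theorem \ref{T:Universal} needs no such knowledge, although the method of \cite{Wilk} remains cheaper when the noise-free output is available.

We have not settled the boundary case $q=m+\kappa$. The last example shows that particular models can be exact under priors that our theorems exclude, and a criterion covering these would be of interest. It is also open how many simulations are needed to learn a nearly optimal region when the noise law is unknown.

\appendix

\section{Proofs of the technical lemmas}

\begin{proof}[Proof of Lemma \ref{L:Noise}]
Here $\Gamma(\theta,z)=\E[\sigma^{-q}h(\theta,\sigma,z/\sigma)]$. Differentiating under the expectation gives
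\[
|\partial_\theta^\gamma\partial_z^{\gamma'}\Gamma(\theta,z)|\leq C\,\E\big[(\sigma+|z|)^{-|\gamma'|}\sigma^{-q}(1+|z|/\sigma)^{-q-1}\big].
\]
Integration over $|z|\geq1$ yields \eqref{Eq:Tail}. The right side is also at most $C\,\E(\sigma+|z|)^{-q-|\gamma'|}$. The bound $\Pp(\sigma\leq r)\leq Cr^\kappa$ holds for all $r>0$. Splitting at the points $2^j|z|$ thus bounds this expectation by $C\sum_{j\geq0}(2^j|z|)^{\kappa-q-|\gamma'|}$, which gives the upper bound in \eqref{Eq:Local}.

For the lower bound, choose $L$ so large that $\Pp(r/L<\sigma\leq r)\geq cr^\kappa$ for all $r\leq1$. Let $0<|z|\leq R$ and $r=\min\{|z|,1\}$. On the event $\{r/L<\sigma\leq r\}$ we have $|z|/\sigma\leq L\max\{1,R\}$, so $h\geq c$ there. Hence $\Gamma(\theta,z)\geq cr^{\kappa-q}\geq c|z|^{\kappa-q}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Shell}]
Let $J=|\det D\Psi|$. For $\theta\in U$, the substitution $\tau=\Psi(\theta+rv,y)$ gives
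\[
\int W_r[a](\tau)f(\tau|\theta)\,d\tau=\int_{\R^m}a(\theta+rv)\,k_r^0(\theta,v)\,dv,
\]
where
\[
k_r^0(\theta,v)=r^{m-\kappa}\zeta_1(\theta+rv)\int_{r/2<|y|<r}\Gamma(\theta,z)\,J(\theta+rv,y)\,dy
\]
and $z=\Psi(\theta+rv,y)-\Psi(\theta,0)$. We set $k_r^0=0$ when $\theta+rv\notin U$.

Since $\Psi$ is bi-Lipschitz, $|z|\asymp r(1+|v|)$. By the mean value theorem, every $\theta$-derivative of $z$ at fixed $(v,y)$ is $O(r(1+|v|))$, and hence $O(|z|)$. In the chain rule, each $z$-derivative of $\Gamma$ therefore comes with a factor $O(|z|)$. The $y$-integral is over a set of volume $cr^{q-m}$, so \eqref{Eq:Local} gives
\begin{equation}\label{Eq:Kernel}
|\partial_\theta^\gamma k_r^0(\theta,v)|\leq C_\gamma\,r^{m-\kappa}r^{q-m}\big(r(1+|v|)\big)^{\kappa-q}=C_\gamma(1+|v|)^{-p}.
\end{equation}
The lower bound in \eqref{Eq:Local} gives $k_r^0\geq c$ for $\theta\in\operatorname{supp}\zeta$ and $|v|\leq1$.

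Extend the kernel to all $\theta\in\R^m$ and normalize it:
\begin{gather*}
k_r^1(\theta,v)=\zeta(\theta)k_r^0(\theta,v)+(1-\zeta(\theta))(1+|v|)^{-p},\qquad\Lambda_r(\theta)=\int k_r^1(\theta,v)\,dv,\\
k_r=k_r^1/\Lambda_r,\qquad S_ra(\theta)=\int a(\theta+rv)\,k_r(\theta,v)\,dv .
\end{gather*}
Then (a) and (b) hold. Moreover $k_r$ satisfies the bound \eqref{Eq:Kernel}, and $\int k_r(\theta,v)\,dv=1$.

For (c), put $\lambda=r/\rho\leq1$. We first show that
\begin{equation}\label{Eq:Weight}
\int_{|v|>1/\lambda}\big(w_s(\theta+rv)+w_s(\theta)\big)(1+|v|)^{-p}\,dv\leq C\lambda^{p-m}w_s(\theta).
\end{equation}
The term $w_s(\theta)$ is immediate. Where $s+|\theta+rv-\theta_0|\geq\frac12(s+|\theta-\theta_0|)$ we have $w_s(\theta+rv)\leq2^pw_s(\theta)$, and the same bound applies. Elsewhere $r|v|\geq\frac12(s+|\theta-\theta_0|)$, so that $(1+|v|)^{-p}\leq(2r/s)^pw_s(\theta)$. Since $\int w_s(\theta+rv)\,dv=C(s/r)^m$, this part contributes at most $C(r/s)^{p-m}w_s(\theta)$. As $r/s\leq\lambda$, \eqref{Eq:Weight} follows.

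Now differentiate the identity
\[
(S_ra-a)(\theta)=\int\big(a(\theta+rv)-a(\theta)\big)k_r(\theta,v)\,dv .
\]
By the Leibniz rule, \eqref{Eq:Kernel} and $\rho\leq1$, for $|\gamma|\leq j$,
\[
\rho^{|\gamma|}|\partial^\gamma(S_ra-a)(\theta)|\leq C\sum_{|\gamma'|\leq j}\int\rho^{|\gamma'|}\big|\partial^{\gamma'}a(\theta+rv)-\partial^{\gamma'}a(\theta)\big|(1+|v|)^{-p}\,dv .
\]
By \eqref{Eq:Weight}, the range $|v|>1/\lambda$ contributes at most $C\lambda^\eta\|a\|_{j,\rho}w_s(\theta)$. For $|v|\leq1/\lambda$ we have $r|v|\leq s$, so $w_s\leq2^pw_s(\theta)$ on the segment from $\theta$ to $\theta+rv$. The scaled difference under the integral is then at most $C\|a\|_{j,\rho}w_s(\theta)$, which proves the first inequality in (c). By the mean value theorem it is also at most $C\lambda|v|\,\|a\|_{j+1,\rho}w_s(\theta)$. In this range $\lambda|v|\leq(\lambda|v|)^\eta$, and $|v|^\eta(1+|v|)^{-p}$ is integrable because $\eta<p-m$. This proves the second inequality.
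\end{proof}

\end{document}
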